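# Multiple Stopping on Finite Markov Chains: Sublinear Cost in the Number of Rights and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the multiple stopping problem with $L$ exercise rights and a refracting period on an $n$-state Markov chain at a cost that is sublinear in $L$. For the perpetual discounted problem we give a policy iteration which ends after at most $n$ steps, each of cost $O(n^3\log L)$. For $k$ exercise dates and arbitrary time dependence, $k\sqrt L$ arithmetic operations suffice, up to logarithms and for a fixed number of states and a fixed refracting period. Both algorithms are stable under rounding, with no assumption on ties. For a time-homogeneous chain with unit refracting period, the number of exact arithmetic operations is nearly linear in $k$. A nearly linear bound for inhomogeneous chains, even with eight states, would give triangle detection in nearly quadratic time. The algorithms rest on a local optimality test for threshold strategies, which is valid for every filtration.

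*Keywords:* multiple stopping, policy improvement, swing options, computational complexity

*AMS subject classification:* 60G40, 62L15, 90C39, 68Q25

## 1 Introduction

The holder of a swing option may exercise $L$ times and has to wait $\delta$ periods between two exercises. Without the waiting time, the same problem appears in sequential assignment (Derman et al., 1972) and in seat inventory control (Lee and Hersh, 1993). The usual solution is a *forest*: one dynamic program for each number of remaining rights, see Jaillet et al. (2004). On $k$ dates its cost is proportional to $kL$. For a perpetual contract it consists of $L$ successive stopping problems.

Bender and Schoenmakers (2006) proposed to improve the strategies for all numbers of rights at once. Their iteration ends after $k$ steps, whatever $L$ is. Each step still treats $L$ stopping families, however, and we show in Section 5 that the number of steps needed for a good approximation can be proportional to $L$. This raises the question whether the factor $L$ belongs to the problem or only to these methods.

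Related work falls into three groups. The first consists of Monte Carlo methods for large state spaces, such as Meinshausen and Hambly (2004), Bender et al. (2015) and, for one right, Goldberg and Chen (2018). The second consists of approximation schemes for convex dynamic programs (Halman et al., 2014). Their cost is polylogarithmic in the size of the stock, but polynomial in the inverse accuracy. The third group studies the structure of the solution. It shows that the exercise region grows with the number of rights, either for $\delta=1$ or in particular models with a refracting period. See Derman et al. (1972), Carmona and Touzi (2008), Carmona and Dayanik (2008), Leung et al. (2015) and Ano (2026). We know of no exact algorithm for general finite chains whose cost is sublinear in $L$.

We give such algorithms for chains with $n$ states.

1. The perpetual discounted problem is solved by at most $n$ improvement steps, with $O(n^4\log L+n^3\log\delta)$ arithmetic operations. For rational data, accuracy $\varepsilon$ is reached in time polynomial in the length of the data, $\delta$, $\log L$ and $\log(1/\varepsilon)$.
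2. The problem with $k$ dates is solved with $\tilde O(n^{7/2}\delta^3k\sqrt L)$ operations. If the model is time-homogeneous and $\delta=1$, then $\tilde O(n^4k)$ operations suffice.
3. For inhomogeneous chains with eight states, computing the price to accuracy $k^{-4}$ is at least as hard as detecting a triangle in a graph with about $\sqrt k$ vertices.

For comparison, finding an optimal action in a general Markov decision problem whose horizon is written in binary is EXPTIME-complete (Balaji et al., 2019).

All our algorithms work with strategies that attach one threshold to each state. The main tool is Theorem 3.4: such a strategy is optimal for all numbers of rights up to $L$ as soon as it passes a test at the two levels next to each threshold. The theorem is quantitative, and therefore it also yields stability. In contrast to Theorems 4.8 and 4.9 of Bender and Schoenmakers (2006), no assumption on ties is needed.

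Several ingredients are borrowed. The recursion for the exercise criterion in Section 3.2 is of the kind used by Berry (1972) for two-armed bandits. Step (a) of the perpetual algorithm is the method of Chandrasekaran (1970). Fast convolution away from a free boundary was used for American options on lattices by Ahmad et al. (2024); here the boundaries may jump arbitrarily and have to be searched for. The reduction in Section 5.1 is modelled on Indyk's reduction of matrix multiplication to pattern matching (Clifford, 2009).

The results have clear limits. The powers of $n$ and $\delta$ are larger than those of the forest, so the gain concerns many rights on a small state space. We do not obtain a method for high-dimensional models. The upper and the conditional lower bound for inhomogeneous chains do not match.

Section 2 fixes the setting. Section 3 states the algorithms and proves their convergence, Section 4 treats stability, and Section 5 contains the lower bounds.

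## 2 On the Multiple Stopping Problem

We use one notation for three models. In each there is a cash-flow $Z\ge0$ and a one-step expectation operator $P$.

- **General model.** $Z$ is an integrable process on the dates $1,\dots,k$, adapted to a filtration $(\mathcal F_i)$, and $(PX)(i)=E^{\mathcal F_i}X(i+1)$. All processes vanish after date $k$. We put $H=k$.
- **Finite Markov model.** Here $Z(i)\in\mathbb R^n$ and $(PX)(i)=P_iX(i+1)$, with substochastic $n\times n$ matrices $P_i$ that may include discounting. Again processes vanish after date $k$, and $H=k$. The model is *homogeneous* if $P_i$ and $Z(i)$ do not depend on $i\le k$.
- **Perpetual model.** Here $Z\in\mathbb R^n$, and $P$ is a nonnegative matrix with row sums at most $\beta<1$. We put $H=1/(1-\beta)$.

Let $Q=P^\delta$, where $\delta\ge1$ is the refracting period, and let $G=\sum_{j\ge0}P^j$. In each model $P$ is positive, $P1\le1$ and $G1\le H$. Products of processes and inequalities are understood pointwise. We shall often use that

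$$X\le P(X^+)\quad\Longrightarrow\quad X\le0. \tag{1}$$

Indeed, the assumption gives $X^+\le P^j(X^+)$ for all $j$, and the right-hand side tends to zero.

The Snell envelopes under $\ell$ rights are determined by

$$Y_0^*=0,\qquad Y^*_\ell=\max\{PY^*_\ell,\ Z+QY^*_{\ell-1}\}, \tag{2}$$

see Bender and Schoenmakers (2006), Section 2.

A *threshold strategy* is a function $\lambda$ with values in $\{1,\dots,L+1\}$. It depends on the state in the perpetual model, and on date and state in the finite Markov model. In the general model it is an adapted process. An investor who holds $\ell$ rights and is free to exercise does so if and only if $\ell\ge\lambda$. We refer to $\ell$ as the *level*.

Write $D_\ell=\mathbf 1_{\{\lambda\le\ell\}}$, so that $D_0=0$. The values of the strategy satisfy

$$Y_0=0,\qquad Y_\ell=D_\ell\,(Z+QY_{\ell-1})+(1-D_\ell)\,PY_\ell, \tag{3}$$

and $Y_\ell\le Y^*_\ell$. Its *exercise criterion* is

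$$C_\ell=Z+QY_{\ell-1}-PY_\ell,\qquad 1\le\ell\le L. \tag{4}$$

The criterion is computed from the strategy itself, not from the Snell envelopes.

## 3 Algorithms for Many Exercise Rights

### 3.1 The Algorithms

**Definition 3.1.** Let $\eta\ge0$. A threshold strategy is called *$\eta$-balanced* if

$$C_\lambda\ge-\eta\ \text{ on }\{\lambda\le L\},\qquad C_{\lambda-1}\le\eta\ \text{ on }\{\lambda\ge2\}. \tag{5}$$

Both algorithms construct a $0$-balanced strategy.

**The perpetual algorithm.** For a set $S$ of states and $W\in\mathbb R^n$, let $T_SW$ be the solution $U$ of

$$U=\mathbf 1_S\,(Z+QW)+\mathbf 1_{S^c}\,PU,$$

and put $K_SW=Z+QW-PT_SW$. If $W=Y_{\ell-1}$ and the strategy exercises on $S$ at level $\ell$, then $T_SW=Y_\ell$ and $K_SW=C_\ell$. The map $T_S$ is affine with a substochastic linear part.

Start with $a=1$, $S=\emptyset$, $W=0$ and $\lambda\equiv L+1$. One *step* has two parts.

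**(a) Enlarge.** Find $S'\supset S$ such that $K_{S'}W\ge0$ on $S'\setminus S$ and $K_{S'}W<0$ outside $S'$. Put $\lambda=a$ on $S'\setminus S$, and replace $S$ by $S'$.

**(b) Skip.** Call $j\in\{1,\dots,L-a+1\}$ *admissible* if $K_S(T_S^{j-1}W)<0$ outside $S$. By (a), $j=1$ is admissible. Find by bisection an admissible $j$ such that either $j=L-a+1$ or $j+1$ is not admissible. Replace $W$ by $T_S^jW$ and $a$ by $a+j$.

The algorithm stops when $a=L+1$. Let $Y^{(m)}_\ell$ denote the values of the strategy $\lambda$ reached after $m$ steps.

**Theorem 3.2.** *In the perpetual model the algorithm stops after at most $n$ steps, and $Y_\ell^{(m+1)}\ge Y_\ell^{(m)}$ for all $\ell\le L$. The final strategy is optimal for every $\ell\le L$, and the final vector $W$ equals $Y_L^*$. For $L\ge2$ the number of arithmetic operations and comparisons is $O(n^4\log L+n^3\log\delta)$.*

**The finite-horizon algorithm.** The criterion at date $i$ depends only on the thresholds at later dates. We go backwards in time, and use the conventions $C_0=-\infty$ and $C_{L+1}=+\infty$. For each state we find by bisection a level $\lambda$ with

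$$C_{\lambda-1}<0\le C_\lambda. \tag{6}$$

The array of values is never computed in full. The entries that the bisection asks for are supplied by the procedure of Section 3.3.

Below, $\tilde O$ hides a fixed power of $\log(2n\delta k)$.

**Theorem 3.3.** *Consider the finite Markov model with $L\le k$.*

*(i) An optimal threshold strategy and the prices $Y^*_1(1),\dots,Y^*_L(1)$ can be computed with $\tilde O(n^{7/2}\delta^3k\sqrt L)$ arithmetic operations and comparisons.*

*(ii) If the model is homogeneous and $\delta=1$, then $\tilde O(n^4k)$ operations suffice.*

Neither bisection presupposes monotonicity. Each keeps one index at which its test holds and one at which it fails, and stops when the two are adjacent. The next subsection explains why this is enough. The proofs of both theorems are given in Section 3.4.

### 3.2 A Local Test for Optimality

**Theorem 3.4.** *Let $\lambda$ be a threshold strategy in any of the three models.*

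*(i) Suppose the inequalities (5) hold at all points where $\lambda\le L$. Then*

$$C_\ell\le C_{\ell'}+\eta HL(L-1),\qquad 1\le\ell\le\ell'\le L.$$

*(ii) If $\lambda$ is $\eta$-balanced, then*

$$0\le Y^*_\ell-Y_\ell\le\eta H^2L^2,\qquad 1\le\ell\le L.$$

*Proof.* By (3) and (4), $(I-P)Y_\ell=D_\ell C_\ell$. We apply $I-P$ to (4) and use $PQ=QP$. With the convention $D_0C_0=0$ this gives

$$C_\ell=(I-P)Z+Q[D_{\ell-1}C_{\ell-1}]+P[(1-D_\ell)C_\ell]. \tag{7}$$

The values $Y_\ell$ have disappeared, and the operators acting on $C_{\ell-1}$ and $C_\ell$ on the right are positive.

(i) Put $r_0=0$ and $r_\ell=(C_\ell-C_{\ell+1})^+$ for $1\le\ell<L$. By (5),

$$\begin{aligned}
D_{\ell-1}C_{\ell-1}-D_\ell C_\ell
&=D_{\ell-1}(C_{\ell-1}-C_\ell)-\mathbf 1_{\{\lambda=\ell\}}C_\ell\\
&\le D_{\ell-1}r_{\ell-1}+\eta,\\[2pt]
(1-D_\ell)C_\ell-(1-D_{\ell+1})C_{\ell+1}
&=(1-D_{\ell+1})(C_\ell-C_{\ell+1})+\mathbf 1_{\{\lambda=\ell+1\}}C_\ell\\
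&\le(1-D_\ell)r_\ell+\eta .
\end{aligned}$$

Only points with $\lambda\le L$ were used. Subtracting two consecutive instances of (7), we obtain

$$r_\ell\le2\eta+Q[D_{\ell-1}r_{\ell-1}]+P[(1-D_\ell)r_\ell]. \tag{8}$$

Now apply the same strategy to the auxiliary cash-flow $Z'=2\eta G1$, and denote its values and its criterion by $Y'_\ell$ and $C'_\ell$. Since $(I-P)Z'=2\eta$, identity (7) shows that $C'$ satisfies (8) with equality. Induction over $\ell$ and (1) yield $r_\ell\le C'_\ell$.

We have $0\le Z'\le2\eta H$, and hence $0\le Y'_\ell\le2\eta H\ell$. Thus (4) gives $C'_\ell\le2\eta H\ell$. Summing over $\ell<L$ proves (i).

(ii) Let $\rho=\eta HL^2$, so that $\rho\ge\eta+\eta HL(L-1)$. By (5) and (i), $C_\ell\ge-\rho$ on $\{\lambda\le\ell\}$ and $C_\ell\le\rho$ on $\{\lambda>\ell\}$. Therefore

$$Y_\ell+\rho\ge\max\{PY_\ell,\ Z+QY_{\ell-1}\}.$$

Put $\bar Y_\ell=Y_\ell+\rho G1$. As $QG1\le PG1=G1-1$, we get

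$$\bar Y_\ell\ge\max\{P\bar Y_\ell,\ Z+Q\bar Y_{\ell-1}\}.$$

By (2), the differences $X_\ell=Y^*_\ell-\bar Y_\ell$ satisfy $X_\ell\le\max\{PX_\ell,QX_{\ell-1}\}$, and $X_0\le0$. Induction and (1) give $X_\ell\le0$. Hence $Y_\ell^*-Y_\ell\le\rho H$. □

**Remark 3.1.** In the general model a $0$-balanced strategy exists, by backward induction and (6). So the optimal exercise regions can be chosen increasing in the number of rights, for every filtration and every refracting period. In the perpetual model, optimality for all $\ell\le L$ is certified by at most $2n$ inequalities.

### 3.3 Evaluating a Threshold Strategy by Blocks

We now work in the finite Markov model. Let $s=k+1-i$ be the number of remaining dates, and write $\lambda_s(x)$ for the threshold in state $x$ at date $i$. Put $d=n\delta+1$ and

$$y_s(\ell)=\big(Y_\ell(i),\ (PY_\ell)(i),\ \dots,\ (P^{\delta-1}Y_\ell)(i),\ 1\big)\in\mathbb R^d.$$

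Let $e=(0,\dots,0,1)$. We set $y_s(\ell)=e$ if $s=0$ or $\ell\le0$, and use the same thresholds to continue (3) to $\ell>L$. Then, for all integers $\ell$,

$$y_s(\ell)=A_s(\ell)\,y_{s-1}(\ell)+B_s(\ell)\,y_{s-1}(\ell-1). \tag{9}$$

The nonnegative matrices $A_s(\ell)$ and $B_s(\ell)$ depend on $\ell$ only through the set $\{x:\lambda_s(x)\le\ell\}$. The criterion $C_\ell(i)$ is a linear function of $y_{s-1}(\ell)$ and $y_{s-1}(\ell-1)$.

For a power of two $h$ and an integer $b$, define the *window*

$$J(h,b)=\{bh,\dots,(b+1)h-1\}.$$

Let $h(s)$ be the largest power of two that divides $s$. The following two procedures call each other. Every result is stored and is never computed again.

**Read$(s,J)$**, for a window $J$ whose width divides $s$, returns $y_s$ on $J$. If $s=0$ or $J$ consists of negative levels, the answer is $e$. Otherwise it is taken from Block$(h(s),s,b)$, where $J(h(s),b)\supset J$.

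**Block$(h,s,b)$**, for $h$ dividing $s$, returns $y_s$ on $J(h,b)$. Call the block *clean* if no threshold $\lambda_t(x)$ with $s-h<t\le s$ lies in $J(h,b-1)\cup J(h,b)$.

- If $h=1$ or the block is clean, call Read$(s-h,J(h,b-1))$ and Read$(s-h,J(h,b))$, and compute the answer from these data.
- Otherwise join the results of Block$(h/2,s,2b)$ and Block$(h/2,s,2b+1)$.

For $h=1$ the computation is (9). In a clean block the matrices in (9) do not depend on $\ell$ in the two windows. Consequently,

$$y_s(\ell)=\sum_{r=0}^hM_r\,y_{s-h}(\ell-r),\qquad \sum_{r=0}^hM_rz^r=(A_s+B_sz)\cdots(A_{s-h+1}+B_{s-h+1}z). \tag{10}$$

Polynomials of degree $h$ can be multiplied with $\tilde O(h)$ operations (von zur Gathen and Gerhard, 2013, Chapter 8). With a balanced product tree, a block therefore costs $\tilde O(d^3h)$ operations, apart from the at most two calls it makes.

The recursion terminates, since each call decreases $s$, or keeps $s$ and decreases $h$. It uses only thresholds $\lambda_t$ with $t\le s$, so it can run while the strategy is being built.

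The main program obtains $y_s(\ell)$ by Read$(s,\{\ell\})$. We call such a pair $(s,\ell)$ a *probe*. A *mark* is a probe or a pair $(s,\lambda_s(x))$.

**Lemma 3.5.** *If Block$(h,s,b)$ is called, then there is a mark $(t,\ell)$ with $|t-s|\le2h$ and $\operatorname{dist}(\ell,J(h,b))\le4h$.*

*Proof.* We use induction along the calls. There are three kinds.

A call caused directly by a probe contains that probe.

Suppose the call comes from a block $(2h,s,b')$ that is not clean. Then there is a threshold mark with

$$s-2h<t\le s,\qquad \operatorname{dist}(\ell,J(h,b))\le3h. \tag{11}$$

Finally, suppose the call comes through Read from a block $(h',s+h',b')$. Then $h=h(s)\ge h'$, and $J(h,b)$ contains $J(h',b')$ or $J(h',b'-1)$.

If $h'\le h/2$, take the mark of the calling block. It satisfies $|t-s|\le3h'\le2h$, and its level is within $5h'\le4h$ of $J(h,b)$.

If $h'=h$, then $s$ is an odd multiple of $h$, so $h(s+h)\ge2h$. Calls of the first and third kind have the width $h(\cdot)$ of their time index. The calling block was therefore called in the second way. By (11), its mark has $s-h<t\le s+h$ and a level within $4h$ of $J(h,b)$. □

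### 3.4 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* We first carry out part (a). Begin with $S'$ equal to the whole state space. As long as some $x\in S'\setminus S$ has $K_{S'}W(x)<0$, remove it.

If $S''=S'\setminus\{x\}$, then

$$T_{S''}W-T_{S'}W=(I-\mathbf 1_{(S'')^c}P)^{-1}\big[-\mathbf 1_{\{x\}}K_{S'}W\big]\ge0.$$

So the criterion decreases at each removal, and it stays negative at all removed states. After at most $n$ removals, $S'$ has the required properties. Each removal changes one row of a linear system and costs $O(n^2)$ by the Sherman–Morrison formula.

In part (b) we compute the affine maps $T_S^{2^i}$ with $2^i\le L$ by repeated squaring. We then use them to build up $j$ bit by bit. This costs $O(n^3\log L)$. The matrix $Q$ is computed once, also by squaring.

Next we show that every step enlarges $S$. For the first step this holds because $K_\emptyset0=Z\ge0$. Before any later step, the index $j+1$ was found not to be admissible. For the new vector $W$ this says that $K_SW\ge0$ at some state outside $S$, which rules out $S'=S$. Hence there are at most $n$ steps.

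At the start of each step $W=Y_{a-1}$. A state that receives the threshold $a$ has $C_a\ge0$ by (a). If $a\ge2$, it has $C_{a-1}<0$, because the previous skip ended at an admissible index. For the same reason, a state whose final threshold is $L+1$ has $C_L<0$. The final strategy is thus $0$-balanced, and it is optimal by Theorem 3.4(ii).

It remains to prove monotonicity. The strategy reached after $m+1$ steps satisfies the assumption of Theorem 3.4(i) with $\eta=0$. Its criterion is therefore nonnegative wherever it exercises, and so $Y^{(m+1)}_\ell\ge PY^{(m+1)}_\ell$. Moreover, it exercises wherever its predecessor does. Hence $X_\ell=Y^{(m)}_\ell-Y^{(m+1)}_\ell$ satisfies

$$X_\ell\le\max\{QX_{\ell-1},PX_\ell\}.$$

Induction and (1) give $X_\ell\le0$. □

*Proof of Theorem 3.3.* By (6) the strategy is $0$-balanced, and hence optimal. We count the operations.

(i) For each $s$ the bisections produce $O(n\log(2L))$ marks, all at levels in $[0,L+1]$. Fix $h$ and a multiple $s$ of $h$. By Lemma 3.5, the number of $b$ for which Block$(h,s,b)$ is called is

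$$O\big(\min\{nh\log(2L),\ L/h+1\}\big)=O\big(\sqrt{nL\log(2L)}\big).$$

There are at most $k/h$ values of $s$ and $O(\log 2k)$ values of $h$. Each block costs $\tilde O(d^3h)$, so the total is $\tilde O(d^3k\sqrt{nL})$.

Reading all prices adds the probes $(k,1),\dots,(k,L)$. For each $h$ these affect a bounded number of values of $s$, with $O(L/h+1)$ blocks each. They cost $\tilde O(d^3k)$ altogether.

(ii) Write $P$ and $Z$ for the constant matrix and vector. Let $m_s(\ell)$ be $P$ applied to $Y^*_\ell-Y^*_{\ell-1}$, taken with $s$ dates remaining, and put $m_s(0)=+\infty$. The criterion with $s$ dates remaining is $Z-m_{s-1}(\ell)$. From (2) we obtain, for $\ell\ge1$,

$$m_s(\ell)=P\,\Phi\big(m_{s-1}(\ell),m_{s-1}(\ell-1)\big),\qquad \Phi(u,v)=\max\{Z,u\}-(Z-v)^+.$$

The map $\Phi$ is nondecreasing in both arguments. Further, $m_0(\ell)=0$ for $\ell\ge1$, $m_1(1)=PZ$, and $m_1(\ell)=0$ for $\ell\ge2$. Induction over $s$ gives

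$$m_{s+1}(\ell+1)\le m_s(\ell)\le m_{s+1}(\ell).$$

By Theorem 3.4(i), the level in (6) is the first one with a nonnegative criterion. Hence $\lambda_1\equiv1$ and

$$\lambda_s(x)\le\lambda_{s+1}(x)\le\lambda_s(x)+1.$$

One test at the previous threshold can therefore replace the bisection. Apart from the final reading, the marks with $|t-s|\le2h$ now lie in $n$ intervals of length $O(h)$. By Lemma 3.5 there are $O(n)$ blocks for each pair $(h,s)$. The total cost is $\tilde O(nd^3k)$ with $d=n+1$. □

## 4 Stability

Exact arithmetic is not realistic for large $L$, because the entries of $T_S^jW$ may have a number of digits proportional to $j$. With rounding, the computed criterion need not be monotone, and near a tie a bisection may end far from the exact threshold. Theorem 3.4 shows that neither effect matters. All norms below are maximum norms, or the induced matrix norms.

### 4.1 The Perpetual Algorithm

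**Theorem 4.1.** *Suppose that in part (b) each vector $T_S^jW$, $j\ge1$, is replaced by a vector at distance at most $\eta_0$, the same one whenever it is used. Suppose all other operations are exact. Then the algorithm stops after at most $n$ steps, and its strategy satisfies*

$$0\le Y_\ell^*-Y_\ell\le2nH^2L^2\eta_0,\qquad \ell\le L.$$

*For rational $P$ and $Z$, an $\varepsilon$-optimal strategy and an $\varepsilon$-approximation of $Y_L^*$ can be computed in time polynomial in the length of $(P,Z)$, in $\delta$, in $\log L$ and in $\log(1/\varepsilon)$.*

*Proof.* The vector on which the test for $j+1$ fails is the vector $W$ passed to the next step. So the proof that $S$ grows at every step is unchanged.

The maps $T_S$ are nonexpansive. Every stored vector is therefore within $n\eta_0$ of the corresponding value of the strategy under construction. The maps $K_S$ have Lipschitz constant at most $2$, so the signs found by the algorithm make this strategy $2n\eta_0$-balanced. Theorem 3.4(ii) gives the bound. The final $W$ is within $n\eta_0$ of $Y_L$.

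For the last assertion we need $\log(1/\eta_0)$ to be of order $\log(nHL/\varepsilon)$, and $\log H$ is polynomial in the input length. The matrix $Q$ is computed exactly. Part (a) and the tests solve polynomially many rational linear systems.

Regard $T_S$ as a matrix acting on $(W,1)$. Its powers up to $L$ have norm at most $1+L\|Z\|$. Each power is obtained by $O(\log 2L)$ rounded products, and each product multiplies the error by $O(1+L\|Z\|)$. Polynomially many bits therefore give the accuracy $\eta_0$. As $W$ is rounded in every step, its length does not grow from step to step. □

### 4.2 The Finite-Horizon Algorithm

**Theorem 4.2.** *In the finite Markov model let $0\le Z\le1$, $L\le k$ and $0<\varepsilon<1$. Run the algorithm of Theorem 3.3(i) in fixed-point arithmetic with $O(\log^2 (2k)+\log(d/\varepsilon))$ bits, for a sufficiently large constant. Then it returns an $\varepsilon$-optimal strategy and $\varepsilon$-approximations of the prices, within the same bound on the number of operations.*

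*Proof.* The count in the proof of Theorem 3.3(i) holds for arbitrary thresholds.

Give a matrix polynomial the norm that is the largest sum of the absolute values of all coefficients in a row. This norm is submultiplicative, and every exact partial product in (10) has norm at most $k+1$. Compute each product in the tree exactly from its rounded factors, and then round it to $p$ bits. Each level of the tree multiplies the error by $O(k)$ and adds $O(dk2^{-p})$. There are at most $\log_2k$ levels.

A computed block therefore equals the exact map (9) or (10), applied to the stored input, up to an error

$$\eta_0\le d\,(2k)^{O(\log 2k)}\,2^{-p}.$$

We keep the last coordinate equal to $1$. On the other coordinates the exact map is substochastic, so it does not enlarge earlier errors. Each such computation decreases $s$, and a stored value thus depends on chains of at most $k$ of them. All stored values are within $k\eta_0$ of the values of the strategy under construction.

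By (6) this strategy is $O(k\eta_0)$-balanced. By Theorem 3.4(ii) its loss is $O(k^3L^2\eta_0)$. Both errors together are below $\varepsilon$ for the stated $p$. □

**Remark 4.1.** Part (ii) of Theorem 3.3 is claimed for exact arithmetic only. Its operation count uses that the thresholds move by at most one level per date, and we have not proved this under rounding.

## 5 Lower Bounds

### 5.1 Inhomogeneous Chains

Triangles in a graph with $N$ vertices can be detected in time $N^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication (Itai and Rodeh, 1978). We know of no faster method for dense graphs. The next result shows that the bound of Theorem 3.3(ii) is unlikely to extend easily to inhomogeneous chains.

**Theorem 5.1.** *Consider finite Markov models with eight states, $\delta=1$, $0\le Z\le1$, $L\le k$, and rational data with $O(\log k)$ bits. Suppose $Y_L^*(1)$ can be computed up to an error $k^{-4}$ in time $\tilde O(k^\gamma)$, for some $\gamma\ge1$. Then triangles in graphs with $N$ vertices can be detected in time $\tilde O(N^{2\gamma})$.*

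*Proof.* We may assume that $N$ is large and that no vertex is isolated. Let $a(u,v)$ be the adjacency matrix and $\mathcal E$ the set of ordered edges. Put

$$R=N^2+N,\qquad L=R+1,\qquad \kappa=\frac1{4(R+1)},\qquad m_u=N(u+1).$$

The integers $m_u-v$, for $1\le u,v\le N$, are distinct and lie in $\{1,\dots,R\}$. Define $\alpha(m_u-v)=a(u,v)$, and $\alpha=0$ elsewhere. The numbers

$$\Pr(T\ge r)=1-\frac r{R+1}+\kappa\big(\alpha(r)-\alpha(r-1)\big),\qquad 1\le r\le R,$$

are decreasing and lie in $[0,1]$. So they define a random variable $T$ with values in $\{0,\dots,R\}$. For $0\le r\le R$,

$$F(r):=E\min\{r,T\}=r-\frac{r(r+1)}{2(R+1)}+\kappa\alpha(r).$$

The cash-flow vanishes except during four successive events.

1. It equals $1$ on a run of $X$ dates, with $X$ uniform on $\{1,\dots,N^2\}$.
2. A pair $(u,w)$ is drawn uniformly from $\mathcal E$, and there is a single offer
$$z_{uw}=1-\frac{m_u+\frac12-\bar v_w}{R+1}\in(0,1).$$
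Here $\bar v_w$ is the average label of the neighbours of $w$.
3. The cash-flow equals $1$ on a run of $v$ dates, with $v$ uniform on the neighbours of $w$.
4. It equals $1$ on a run of $T$ dates.

These draws are otherwise independent, and the length of a run is revealed only when it ends.

To realize this as a Markov chain, reserve $N^2$ dates for the first run and $R$ dates for the last. Between them put one period of $2N$ dates for each $w$. The offer $z_{uw}$ can occur on the $u$th date of period $w$, and the second run then starts on date $N+1$ of that period. The date thus determines $u$ and $w$ whenever they are needed. We use one state for each of the four events, three waiting states between them, and a final state. The transition probabilities are the hazard rates of the above laws. Then $N^2\le k=O(N^2)$, $L\le k$, and the model can be written down in time $\tilde O(N^2)$.

An additional right is worth between $0$ and $1$. It is therefore optimal to exercise when $Z=1$ and to wait when $Z=0$. At the offer, the number $\ell=L-X$ of remaining rights is uniform on $\{N+1,\dots,R\}$. The value of holding $\ell\ge N$ rights after the offer is

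$$U_w(\ell)=\bar v_w+E_vF(\ell-v).$$

For $N<\ell\le R$ we find

$$z_{uw}-U_w(\ell)+U_w(\ell-1)=\frac{\ell-m_u-\frac12}{R+1}+\kappa\theta,\qquad|\theta|\le1.$$

So the offer is accepted exactly when $\ell>m_u$. The gains from accepting it telescope, and we obtain

$$Y_L^*(1)=EX+\frac1{N^2|\mathcal E|}\sum_{(u,w)\in\mathcal E}\Big[\sum_{\ell=N+1}^RU_w(\ell)+(R-m_u)z_{uw}-U_w(R)+U_w(m_u)\Big].$$

The first and the third term in the bracket are found with $O(N)$ operations for each $w$, using the partial sums of $F$. The last term is

$$U_w(m_u)=q_w(m_u)+\frac{\kappa}{\deg w}\sum_va(u,v)\,a(v,w).$$

Here $q_w$ is a quadratic polynomial whose coefficients depend only on the first two moments of $v$.

Thus everything except the sums over $v$ can be computed to accuracy $N^{-8}$ in time $\tilde O(N^2)$. These sums contribute $0$ to the price if the graph has no triangle. Otherwise they contribute at least $\kappa N^{-5}\ge N^{-7}/12$. As $k^{-4}\le N^{-8}$, the two cases can be distinguished. □

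### 5.2 Simultaneous Policy Iteration

We finally show that the iteration of Bender and Schoenmakers (2006) does not remove the dependence on $L$, even for approximate solutions. Take $\delta=1$ and a deterministic cash-flow. Their canonical initial strategy always exercises at once. Given the values $Y^{(m)}$ of their $m$th strategy, the next one exercises at date $i$ with $\ell$ rights if and only if

$$Z(i)+Y^{(m)}_{\ell-1}(i+1)\ge\max_{i<p\le k}Y^{(m)}_\ell(p). \tag{12}$$

**Proposition 5.2.** *For every $L$ there is a deterministic cash-flow on $k=L(L+1)$ dates for which this iteration satisfies*

$$Y_L^{(m)}(1)\le\frac{m+2}{L}\,Y_L^*(1),\qquad m\ge0.$$

*Proof.* Put peaks of heights $2\ge h_1>\dots>h_L\ge1$ at the dates $t_q=k-(q-1)(L+1)$, and let $Z=0$ elsewhere. Write

$$\Sigma_r(i)=\sum_{q\le r,\ t_q\ge i}h_q,$$

so that $Y^*_\ell=\Sigma_\ell$.

We claim that strategy $2r$ is optimal for $\ell\le r$ and exercises at once for $\ell>r$. This holds for $r=0$. Assume it for some $r<L$.

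Levels $\ell\le r$ remain optimal. For $\ell>r$, the value $Y^{(2r)}_\ell(i)$ is $\Sigma_r(i)$ plus the height of the peak $t_q$ with $q>r$ in the interval $[i,i+\ell-r-1]$, if there is one. The left-hand side of (12) equals this value.

For $i<t_{r+1}$ the right-hand side of (12) is $\Sigma_{r+1}(i)$. For $i\ge t_{r+1}$ inequality (12) holds. So strategy $2r+1$ exercises at level $\ell>r$ if and only if $i\ge t_{r+1}-(\ell-r-1)$. It spends its surplus rights on consecutive dates and gains only the additional peak $t_{r+1}$. Hence

$$Y_\ell^{(2r+1)}=\Sigma_{\min\{\ell,\,r+1\}}.$$

For $\ell>r+1$ the values at levels $\ell-1$ and $\ell$ now coincide and are nonincreasing in time. Thus (12) always holds at these levels. At levels $\ell\le r+1$ it is the optimal rule. This proves the claim for $r+1$.

Consequently $Y_L^{(2r)}(1)\le Y_L^{(2r+1)}(1)\le2(r+1)$ for $r<L$, while $Y^*_L(1)\ge L$. For $m\ge2L$ the assertion is trivial. □

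The example uses that ties in (12) are resolved in favour of exercising, as their algorithm prescribes.
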